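# Instance-wise convergence analysis of cyclic coordinate descent with a single shuffle

Claude

*Autonomous unpublished manuscript*

## Abstract

Cyclic coordinate descent can be $n^2$ times slower than randomized coordinate descent on an $n$-dimensional convex quadratic. In experiments the gap is usually far smaller, and the cyclic method is well ahead of gradient descent. Sun and Ye asked for an analysis, possibly based on a new complexity measure, that accounts for this discrepancy. We give such a measure for arbitrary positive definite matrices when the coordinates are shuffled once. The measure, $\chi$, is computed from the matrix and the diagonals of its resolvents. For every matrix with unit diagonal and smallest eigenvalue $\lambda$, the expected number of sweeps needed to halve the error is $O((1/\lambda+\chi)\log^3 n)$, uniformly along the ridge regularization path. It is $\Omega(1/\lambda+\chi)$ at some point of that path. When $\lambda\chi$ is polylogarithmically small, we determine the convergence rate to first order: it is $2\lambda$ per sweep, whereas the randomized method achieves at most $\lambda$. For square Gaussian designs with nonzero mean, the analysis improves the existing bound by almost $n^2$ and proves a speedup of almost $n$ over gradient descent. For a broad class of kernel ridge regression problems, it shows that the full $n^2$ slowdown occurs for nearly all orders.

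## 1 Introduction

Many training procedures in machine learning update one variable at a time. Examples include standard solvers for penalized regression [5] and support vector machines [8]. The basic model for their analysis is the problem

$$
\min_{x\in\mathbb R^n}\ \tfrac12x^\top Ax-b^\top x, \tag{1.1}
$$

where $A$ is symmetric positive definite and $n\ge2$. Coordinate descent is invariant under rescaling of the variables, so we assume that $A$ has unit diagonal. Its eigenvalues are $\lambda_1\le\dots\le\lambda_n$, and we abbreviate $\lambda:=\lambda_1$ and $\tau:=\lambda_n$. Thus $\lambda\le1\le\tau\le n$.

A *sweep* consists of $n$ coordinate updates and costs about as much as one gradient step. To halve the error, gradient descent needs $\Theta(\tau/\lambda)$ steps, and coordinate descent with independently sampled coordinates needs $\Theta(1/\lambda)$ sweeps [12]. For the cyclic method, also known as the Gauss–Seidel method, the general guarantee is

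$$
O\big(\min\{\tau\log^2n,\ n\}\cdot\tau/\lambda\big)\quad\text{sweeps}; \tag{1.2}
$$

see [1, 16, 20]. The logarithms can be removed for a suitably chosen order [17]. Sun and Ye [20] constructed a matrix with $\tau\asymp n$ on which every order needs $\Omega(n^2/\lambda)$ sweeps.

The bound (1.2) ranks the cyclic method behind gradient descent. However, in almost all of the experiments in [20], it was much faster than gradient descent, and its gap to the randomized method was far below $\tau^2$. Sun and Ye left the explanation as an open problem [20, Section 1.3]. They noted that smoothed analysis cannot provide it, because their example survives small perturbations, and suggested that a new metric may be required.

Favorable results are known for structured instances. For consistently ordered matrices, Young's theory [23] gives the exact rate. Gürbüzbalaban et al. [6] proved that the cyclic method outperforms the randomized one on certain M-matrices. The equivalent single-shuffle form of stochastic gradient descent (SGD) was observed to be fast on isotropic Gaussian data in [24], and exact constants for square isotropic designs were derived in [4]. None of these results tells us which behavior to expect from a general matrix.

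This paper answers that question for an order that is drawn uniformly at random and then kept fixed. For $s\ge0$, let $V_s$ be the diagonal part of $(A+sI)^{-1}$. In regression, the entries of $V_0$ are the variance inflation factors. Define

$$
\nu(s):=\big\|A^{1/2}V_sA^{1/2}\big\|,\qquad \Phi(s):=(\lambda+s)\,\nu(s)^2,\qquad \chi:=\max_{0\le s\le1}\Phi(s). \tag{1.3}
$$

Let $T_s$ be the number of cyclic sweeps that halves the error, from every starting point, for the matrix $A+sI$. We prove that, for every $A$,

$$
\frac1C\Big(\frac1\lambda+\chi\Big)\ \le\ \sup_{s\ge0}\mathbb E\,T_s\ \le\ \mathbb E\sup_{s\ge0}T_s\ \le\ C\log^3(2n)\Big(\frac1\lambda+\chi\Big), \tag{1.4}
$$

where the expectation is over the order only. Hence $1+\lambda\chi$ measures the slowdown relative to the randomized method.

The lower bound in (1.4) concerns the slowest point of the ridge path. At $s=0$, we prove $\mathbb E T_0\ge C^{-1}(1/\lambda+\Phi(0))$. This matches the upper bound up to logarithms for the Gaussian and kernel problems below, but we do not claim that it does so for every matrix.

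**Contributions.** The results fall into three groups.

1. *Fixed orders.* We bound $T_s$ from above and below in terms of the skew-symmetric part of the Gauss–Seidel splitting. The upper bound controls all powers of the iteration matrix. It can be almost $n$ times better than any bound based on the contraction in a single sweep.
2. *Random orders.* We prove (1.4), its extension to smaller step sizes, and corresponding bounds in probability. When $\lambda\chi\log^{10}n\to0$, we show that the spectral gap is $(2+o(1))\lambda$. No sign pattern, sparsity pattern or distribution is assumed for $A$.
3. *Examples.* For delocalized eigenvectors, $\chi$ is comparable to $(\tau/n)^2\max_j j^2/\lambda_j$. A large $\tau$ is therefore harmful only when the small eigenvalues are crowded. This separates square random designs, on which the cyclic method is fast, from kernel ridge regression and the example of [20], on which it is slow.

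**Organization.** Section 2 sets up the iteration and records basic properties of $\chi$. Sections 3 and 4 treat fixed and random orders. Section 5 works out the examples, and Section 6 concludes. The longer probabilistic arguments are in the appendices.

**Notation.** The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, and $\rho(\cdot)$ for the spectral radius. We write $v^*$ for the conjugate transpose, $\|v\|_B^2=v^*Bv$, $e_i$ for the $i$th coordinate vector, $\circ$ for the entrywise product, and $\mathrm i=\sqrt{-1}$. Unless stated otherwise, $C$ is a positive absolute constant whose value may change between occurrences.

## 2 Preliminaries

### 2.1 Cyclic coordinate descent

Put $A_s:=A+sI$ and fix a step size $\omega\in(0,2)$. Given an order $\prec$ on $\{1,\dots,n\}$, a sweep applies

$$
x_i\leftarrow x_i-\omega\,\frac{(A_sx-b)_i}{1+s} \tag{2.1}
$$

to each coordinate in turn. Exact coordinate minimization, as in (1.4), is the case $\omega=1$. We use the parameters

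$$
c:=\frac1\omega-\frac12>0,\qquad c_s:=(1+s)\,c .
$$

The same order is used in every sweep. Drawing a new permutation for each sweep gives a different algorithm [11, 17, 25], as does adding extrapolation [19].

The iteration also describes single-shuffle SGD for least squares with linearly independent unit data vectors $z_1,\dots,z_n$. Started at zero, the SGD iterate is $\sum_ix_iz_i$, where $x$ follows (2.1) with $s=0$ and $A_{ij}=z_i^\top z_j$. Its Euclidean error equals the $A$-norm error of $x$.

### 2.2 Matrix representations

Let $L_{ij}:=A_{ij}$ if $j\prec i$, and $L_{ij}:=0$ otherwise. Set $S:=(L-L^\top)/2$. A sweep maps the error $y=x-A_s^{-1}b$ to $y-d$, where

$$
M_sd=A_sy,\qquad M_s:=\frac{1+s}{\omega}I+L=\frac12A_s+c_sI+S. \tag{2.2}
$$

The order enters only through the skew-symmetric matrix $S$. From (2.2), for real or complex $y$,

$$
\|y\|_{A_s}^2-\|y-d\|_{A_s}^2=d^*(M_s+M_s^\top-A_s)d=2c_s\|d\|^2. \tag{2.3}
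$$

In the coordinates $A_s^{1/2}y$, the iteration matrix and the halving time are

$$
G_s:=I-A_s^{1/2}M_s^{-1}A_s^{1/2},\qquad T_s:=\min\{k\ge1:\|G_s^k\|\le1/2\}.
$$

By (2.3), $\|G_s\|<1$. Relative error $\varepsilon$ is reached within $T_s\lceil\log_2(1/\varepsilon)\rceil$ sweeps. We will work with

$$
Z_s:=(I-G_s)^{-1}=\frac12I+c_sA_s^{-1}+A_s^{-1/2}SA_s^{-1/2}. \tag{2.4}
$$

### 2.3 Basic properties of the measure

**Lemma 2.1.** *For all $s\ge0$ and all $i$, the following hold.*

*(a) The function $\nu$ is nonincreasing, and $\tau/(1+s)\le\nu(s)\le\tau/(\lambda+s)$.*

*(b) $[V_s]_{ii}\le\nu(s)$ and $[AV_sA]_{ii}\le\nu(s)$.*

*(c) $\tau^2/4\le\chi\le\tau^2/\lambda$, $\ \Phi(s)\le4\chi$, and $\nu(s)\le\sqrt{\chi/\lambda}$.*

*(d) If $s\le\lambda$, then $\Phi(s)\le4\Phi(\lambda)$.*

*Proof.* The entries $[V_s]_{ii}$ decrease in $s$. They lie between $1/(1+s)$ and $1/(\lambda+s)$, the lower bound being Jensen's inequality. This gives (a).

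The matrix $V_s^{1/2}AV_s^{1/2}$ has norm $\nu(s)$ and diagonal part $V_s$. Also $AV_sA\preceq\nu(s)A$. These facts give (b).

By (a), $\Phi(1)\ge\tau^2/4$ and $\Phi(s)\le\tau^2/(\lambda+s)$. In particular, $\Phi(s)\le\tau^2\le4\chi$ for $s\ge1$. Together with $\lambda\nu(s)^2\le\Phi(0)$, this gives (c).

Finally, $A_\lambda\preceq2A_s$ implies $\nu(s)\le2\nu(\lambda)$, which gives (d). ∎

## 3 Convergence analysis for a fixed order

Throughout this section, the order is arbitrary. We measure the size of $S$ by

$$
\Gamma:=\max_{v\in\mathbb C^n,\ \|v\|=1}\frac{|v^*Sv|^2}{v^*Av},\qquad
\theta(s):=\big\|A_s^{-1/2}SA_s^{-1/2}\big\|=\max_{v\in\mathbb C^n\setminus\{0\}}\frac{|v^*Sv|}{v^*A_sv}.
$$

Since $\max_{s>0}s/(a+s)^2=1/(4a)$, these quantities satisfy $\Gamma=\sup_{s>0}4s\,\theta(s)^2$.

### 3.1 Upper bound

Every eigenvalue of $G_s$ has the form $1-1/\zeta$ with $\zeta=v^*M_sv/v^*A_sv$. This representation underlies Ostrowski's convergence theorem [15]. Han, Lu and Xu [7, Lemma 4.2 and Proposition 4.1] bound the real part of such a quotient and apply the Möbius map $\zeta\mapsto1-1/\zeta$. This places the eigenvalues of a sequential iteration in a disk that touches the unit circle.

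We use the same map and also control the imaginary part. To pass from eigenvalues to norms, we use the following consequence of a theorem of Okubo and Ando [14] and von Neumann's inequality.

> **(F1)** If the numerical range $\{z^*Zz:\|z\|=1\}$ lies in a closed disk $\mathcal D$, and $f$ is holomorphic near $\mathcal D$, then $\|f(Z)\|\le2\max_{\mathcal D}|f|$.

**Theorem 3.1.** *Let*

$$
H:=\frac{c}{2\lambda}+\frac12+\frac{\tau}{8c}+\frac{\Gamma}{2c}.
$$

*For all $s\ge0$ and $k\ge1$, we have $\|G_s^k\|\le2(1-1/H)^{k/2}$. In particular, $\sup_sT_s\le4H$.*

*Proof.* By (2.4), a point in the numerical range of $Z_s$ can be written as

$$
\zeta=\frac12+\frac{c_s+\mathrm i\kappa}{a},\qquad a=v^*A_sv,\quad \mathrm i\kappa=v^*Sv,\quad\|v\|=1 .
$$

Since $1-|1-1/\zeta|^2=(2\operatorname{Re}\zeta-1)/|\zeta|^2$, we have

$$
\frac1{1-|1-1/\zeta|^2}=\frac{c_s}{2a}+\frac12+\frac a{8c_s}+\frac{\kappa^2}{2c_sa}\le H .
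$$

The inequality uses $\lambda\le a/(1+s)\le\tau$, $\ \kappa^2\le\Gamma a$, and $c_s\ge c$. In particular, $H\ge1$.

The numerical range therefore lies in $\{\zeta:|\zeta-1|\le r|\zeta|\}$, where $r=(1-1/H)^{1/2}<1$. This set is a closed disk that does not contain zero. Apply (F1) with $f(\zeta)=(1-1/\zeta)^k$, for which $f(Z_s)=G_s^k$. It follows that $T_s\le\lceil2H\log4\rceil\le4H$. ∎

### 3.2 Lower bounds

There are two obstructions to fast convergence. The first is a small eigenvalue of $A_s$. The second is a linear functional of the error whose phase rotates from sweep to sweep while its modulus is nearly conserved.

**Theorem 3.2.** *For all $s\ge0$,*

$$
T_s\ge\max\Big\{\frac{c_s}{2(\lambda+s)},\ \frac{(\lambda+s)\,\theta(s)^2}{2c_s}\Big\}.
$$

*Proof.* Testing (2.4) on a bottom eigenvector of $A$ gives $\|Z_s\|\ge c_s/(\lambda+s)$. On the other hand, $\|Z_s\|\le\sum_{k\ge0}\|G_s^k\|\le2T_s$. This proves the first bound.

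The real skew-symmetric matrix $A_s^{-1/2}SA_s^{-1/2}$ has the eigenvalue $\mathrm i\theta(s)$. Hence there is a unit vector $v\in\mathbb C^n$ with $Sv=\mathrm i\theta(s)A_sv$. Put $a=v^*A_sv$ and $\zeta=\frac12+\mathrm i\theta(s)$. Then

$$
v^*M_s=\zeta\,v^*A_s+c_sv^* .
$$

Start from the error $y_0=v$. This is allowed because a real matrix has the same norm over $\mathbb R$ and $\mathbb C$. Let $y_{k+1}=y_k-d_k$ be the successive errors, and let $p_k=v^*A_sy_k$. Multiplying $M_sd_k=A_sy_k$ by $v^*$ gives $\zeta(p_k-p_{k+1})+c_sv^*d_k=p_k$, that is,

$$
p_{k+1}=\Big(1-\frac1\zeta\Big)p_k+\frac{c_s}{\zeta}\,v^*d_k .
$$

Here $|1-1/\zeta|=1$ and $p_0=a$. Moreover, (2.3) gives $\sum_k\|d_k\|^2\le a/(2c_s)$. By the Cauchy–Schwarz inequality,

$$
a\|G_s^k\|\ \ge\ |p_k|\ \ge\ a-\frac{c_s}{|\zeta|}\sqrt{\frac{ka}{2c_s}} .
$$

Thus $\|G_s^k\|\le1/2$ forces $k\ge a|\zeta|^2/(2c_s)$. The second bound follows from $a\ge\lambda+s$ and $|\zeta|\ge\theta(s)$. ∎

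When $\Gamma$ is small, we can also locate the spectral radius. The lower bound below uses the Schur-form argument of Kahan [9].

**Proposition 3.3.** *We have*

$$
\frac c\lambda-2\lceil\log_2n\rceil\sqrt{\frac\Gamma\lambda}\ \le\ \frac1{1-\rho(G_0)}\ \le\ 2H .
$$

*Proof.* Theorem 3.1 gives $\rho(G_0)^2\le1-1/H$, which implies the upper bound.

In a Schur basis, write $Z_0=\Lambda+N$, with $\Lambda$ diagonal and $N$ strictly upper triangular. The skew-Hermitian part of $Z_0$ has norm $\theta(0)\le\sqrt{\Gamma/\lambda}$, and its strictly upper triangular part is $N/2$.

By repeated bisection of the indices, the strictly upper triangular part of any matrix $B$ is a sum of $\lceil\log_2n\rceil$ matrices. Each consists of blocks of $B$ in disjoint rows and columns, so each has norm at most $\|B\|$. Consequently,

$$
\rho(Z_0)=\|\Lambda\|\ge\|Z_0\|-\|N\|\ge c/\lambda-2\lceil\log_2n\rceil\sqrt{\Gamma/\lambda}.
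$$

Finally, $\rho(Z_0)\le1/(1-\rho(G_0))$. ∎

## 4 Convergence analysis for a random order

We now fix $A$ and draw the order uniformly. Equivalently, let $u_1,\dots,u_n$ be independent and uniform on $[0,1]$, and declare $j\prec i$ when $u_j<u_i$. Then

$$
S_{ij}=\tfrac12A_{ij}\operatorname{sgn}(u_i-u_j). \tag{4.1}
$$

The main step is to compare the random quantity $\theta(s)$ with the deterministic quantity $\nu(s)$.

### 4.1 Size of the skew-symmetric part

For a fixed $s$, we write

$$
W=A_s^{-1},\qquad V=V_s,\qquad \nu=\nu(s),\qquad\theta=\theta(s),\qquad w=\|W\|=\frac1{\lambda+s}.
$$

**Lemma 4.1.** *Let $0\le s\le\tau$ and $0<\delta<1$.*

*(a) $\mathbb E\,\theta^2\ge(\nu-w)_+^2/(8\pi^2)$.*

*(b) With probability at least $1-\delta$, we have $\theta^2\le C\log^3(2n/\delta)\,\nu(\nu+w)$.*

*(c) $\operatorname{Var}\theta\le C\log(2n)\,w(\nu+w)$.*

*Proof.* Parts (b) and (c) are proved in Appendix A. For (a), we build a test vector from phases that make one full turn during a sweep, as in the slow mode of the example in [20].

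Let $g$ be a real unit top eigenvector of $V^{1/2}AV^{1/2}$. Define

$$
f=V^{-1/2}g,\qquad \xi_p=f_p\,e^{2\pi\mathrm iu_p},\qquad v=W\xi .
$$

The variable $Q:=v^*A_sv=\xi^*W\xi$ has mean $\sum_pf_p^2W_{pp}=1$. Since $W_{pq}^2\le W_{pp}W_{qq}$,

$$
\mathbb EQ^2=1+\sum_{p\ne q}f_p^2f_q^2W_{pq}^2\le2 .
$$

By (4.1),

$$
\mathbb E\,v^*Sv=\frac12\sum_{i\ne j}\sum_{p,q}A_{ij}W_{ip}W_{jq}f_pf_q\ \mathbb E\big[\operatorname{sgn}(u_i-u_j)\,e^{2\pi\mathrm i(u_q-u_p)}\big].
$$

The last expectation vanishes if $p=q$. It also vanishes if $p\neq q$ and one of them lies outside $\{i,j\}$. For $(p,q)=(i,j)$, it equals

$$
-2\mathrm i\int_0^1(1-x)\sin(2\pi x)\,dx=-\frac{\mathrm i}{\pi},
$$

and for $(p,q)=(j,i)$ it equals $\mathrm i/\pi$. Therefore

$$
2\pi\mathrm i\ \mathbb E\,v^*Sv=\sum_{i,j}A_{ij}f_if_j\big(W_{ii}W_{jj}-W_{ij}^2\big)=\nu-g^\top(R\circ W)g,
$$

where $R:=A\circ(V^{-1/2}WV^{-1/2})$. The terms with $i=j$ could be included because they are zero.

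By the Schur product theorem, $R$ is positive semidefinite. It has unit diagonal, so the same theorem gives $R\circ W\preceq R\circ(wI)=wI$. Hence

$$
\frac{\nu-w}{2\pi}\le\mathbb E|v^*Sv|\le\mathbb E[\theta Q]\le\sqrt{2\,\mathbb E\theta^2}. \qquad∎
$$

To bound $\Gamma$, it suffices to control $\theta$ at $n$ values of $s$. This keeps the condition number out of the logarithmic factors.

**Lemma 4.2.** *For every order, $\Gamma\le64\max_j\lambda_j\,\theta(\lambda_j)^2$.*

*Proof.* Denote the maximum by $\gamma$. Let $\|v\|=1$ and $a=v^*Av$, and choose $j<n$ with $\lambda_j\le a\le\lambda_{j+1}$. Write $v=p+q$, where $p$ is the projection of $v$ onto the first $j$ eigenvectors of $A$. Then

$$
\|p\|^2_{A_{\lambda_j}}\le2\lambda_j,\qquad \|q\|^2_{A_{\lambda_j}}\le\|q\|^2_{A_{\lambda_{j+1}}}\le2a .
$$

We use the inequality $|x^*Sy|\le\theta(s)\|x\|_{A_s}\|y\|_{A_s}$. Take $s=\lambda_j$ for $p^*Sp$, $p^*Sq$ and $q^*Sp$, and take $s=\lambda_{j+1}$ for $q^*Sq$. Each of the four terms has modulus at most $2\sqrt{\gamma a}$. Thus $|v^*Sv|^2\le64\gamma a$. ∎

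Apply Lemma 4.1(b) at each $s=\lambda_j$, with $\delta/n$ in place of $\delta$. Lemma 2.1(c) gives

$$
s\,\nu(\nu+w)\le\Phi(s)+\nu\le4\chi+\sqrt{\chi/\lambda}.
$$

By Lemma 4.2, with probability at least $1-\delta$,

$$
\Gamma\le C\log^3(2n/\delta)\Big(\chi+\sqrt{\chi/\lambda}\Big). \tag{4.2}
$$

### 4.2 Number of sweeps

**Theorem 4.3.** *Let $A$ be any positive definite matrix with unit diagonal, let the order be uniformly random, and let $0<\delta<1$.*

*(a) For $\omega\in(0,2)$, with probability at least $1-\delta$,*

$$
\sup_{s\ge0}T_s\le C\,\frac c\lambda+C\log^3(2n/\delta)\,\frac{\chi+\sqrt{\chi/\lambda}}{c}.
$$

*(b) For $\omega\in(0,1]$ and $s\in[0,1]$,*

$$
\mathbb E\,T_s\ge\frac1C\Big(\frac c{\lambda+s}+\frac{\Phi(s)}c\Big).
$$

*(c) For $\omega\in(0,2)$ and $s\in[0,1]$, if $(\lambda+s)\nu(s)\ge C\log(2n)/\delta$, then $T_s\ge\Phi(s)/(1600c)$ with probability at least $1-\delta$.*

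*Consequently, for every $\omega\in(0,1]$,*

$$
\frac1C\Big(\frac c\lambda+\frac\chi c\Big)\le\sup_{s\ge0}\mathbb E\,T_s\le\mathbb E\sup_{s\ge0}T_s\le C\log^3(2n)\Big(\frac c\lambda+\frac\chi c\Big). \tag{4.3}
$$

*Proof.* For (a), insert (4.2) into Theorem 3.1. The remaining terms of $H$ are absorbed, because $\tau\le4\chi$ and $1\le2\sqrt{\chi/\lambda}\le c/\lambda+\chi/c$.

For (b), note that $1/2\le c\le c_s\le2c$. Theorem 3.2 and Lemma 4.1(a) give

$$
T_s\ge\frac{cw}2,\qquad \mathbb E\,T_s\ge\frac{(\nu-w)_+^2}{32\pi^2cw}.
$$

The claim follows from

$$
\frac{\Phi(s)}c=\frac{\nu^2}{cw}\le\frac{2(\nu-w)_+^2}{cw}+\frac{2w}c\le\frac{2(\nu-w)_+^2}{cw}+8cw .
$$

For (c), the hypothesis reads $w/\nu\le\delta/(C\log(2n))$. If $C$ is large enough, Lemma 4.1(a) and (c) give

$$
\mathbb E\theta^2\ge\nu^2/81,\qquad \operatorname{Var}\theta\le\delta\nu^2/1000 .
$$

Hence $\mathbb E\theta\ge\nu/10$. By Chebyshev's inequality, $\theta\ge\nu/20$ with probability at least $1-\delta$. Now apply Theorem 3.2 with $c_s\le2c$.

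The lower bound in (4.3) follows from (b), used at $s=0$ and at a maximizer of $\Phi$ on $[0,1]$. For the upper bound, integrate the tail estimate in (a). Since $c\ge1/2$, we have $\sqrt{\chi/\lambda}\,/c\le2\sqrt{\chi/\lambda}\le c/\lambda+\chi/c$. ∎

Taking $\omega=1$ gives (1.4).

**Remark 4.4 (Optimality of the measure).** Let $\omega=1$. Call a function $\mathcal B$ of unit-diagonal positive definite matrices *monotone* if $\mathcal B(A_s/(1+s))\le\mathcal B(A)$ for all $A$ and $s\ge0$. The quantities $1/\lambda$ and $\tau/\lambda$ and the bound (1.2) are all monotone.

Suppose that a monotone $\mathcal B$ bounds $\mathbb ET_0$ for all matrices. Then (1.4) implies $\mathcal B(A)\ge C^{-1}(1/\lambda+\chi)$ for every $A$. Thus no monotone bound improves on ours by more than a factor $C\log^3(2n)$, even on a single matrix.

**Remark 4.5 (Step size).** If $\lambda\chi\ge1$, the expression in (4.3) is smallest at $c=\sqrt{\lambda\chi}$. Up to logarithms, choosing one step size $\omega\le1$ for the whole path reduces the slowdown from $\lambda\chi$ to $\sqrt{\lambda\chi}$, and no further.

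### 4.3 Exact asymptotic rate

When $\chi$ is sufficiently small compared with $1/\lambda$, the leading constant can be identified.

**Theorem 4.6.** *Fix $\omega\in(0,2)$. Consider a sequence of matrices with $n\to\infty$ and $\lambda\chi\log^{10}n\to0$. With probability at least $1-1/n$ over the order,*

$$
1-\rho(G_0)=(1+o(1))\,\frac{2\omega}{2-\omega}\,\lambda,
$$

*and, uniformly in $k\ge1$,*

$$
\|G_0^k\|\le2\exp\Big(-(1-o(1))\frac{2\omega}{2-\omega}\,\lambda k\Big).
$$

*Proof.* Take $\delta=1/n$ in (4.2). Then

$$
\lambda\Gamma\log^2n\le C\log^5n\,\big(\lambda\chi+\sqrt{\lambda\chi}\big)\to0 .
$$

Also $\lambda\le\lambda\tau\le4\lambda\chi\to0$. Both bounds in Proposition 3.3 therefore equal $(1+o(1))c/\lambda$. Since $1/c=2\omega/(2-\omega)$, this proves the first claim. The second follows from Theorem 3.1. ∎

**Remark 4.7.** With independently sampled coordinates, the mean error along a bottom eigenvector is multiplied by $(1-\omega\lambda/n)^n\ge1-\omega\lambda$ in each sweep. The root mean square error cannot decay faster. Under the hypothesis of Theorem 4.6, the cyclic rate thus exceeds the randomized rate by a factor of at least $2/(2-\omega)-o(1)$. At $\omega=1$, this is the factor two known for consistently ordered matrices [6, 23].

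## 5 Examples

Throughout this section, $\omega=1$.

### 5.1 Delocalized eigenvectors

Let $g(s):=n^{-1}\operatorname{tr}A_s^{-1}$ be the average of the diagonal entries of $V_s$. If these entries are all comparable to their average, then the size of $\chi$ is determined by the spectrum.

**Proposition 5.1.** *Let*

$$
\chi_{\rm sp}:=\frac{\tau^2}{n^2}\,\max_{1\le j\le n}\frac{j^2}{\lambda_j}.
$$

*(a) If $[V_s]_{ii}\le m\,g(s)$ for all $i$ and $s\in[0,1]$, then $\chi\le2\pi^2m^2\chi_{\rm sp}$.*

*(b) If $[V_s]_{ii}\ge g(s)/m$ for all $i$ and $s\in[0,1]$, then $\chi\ge\chi_{\rm sp}/(4m^2)$.*

*Proof.* Put $q=\max_jj^2/\lambda_j$. For $s>0$,

$$
n\,g(s)\le\int_0^\infty\frac{dx}{x^2/q+s}=\frac\pi2\sqrt{\frac qs}.
$$

In case (a), this gives $\Phi(s)\le2s\,m^2\tau^2g(s)^2\le\pi^2m^2\chi_{\rm sp}/2$ for $s\in[\lambda,1]$. Lemma 2.1(d) covers $s<\lambda$.

In case (b), $\Phi(s)\ge s\,\tau^2g(s)^2/m^2$. Let $j$ attain the maximum in $q$. If $\lambda_j\le1$, take $s=\lambda_j$ and use $g(\lambda_j)\ge j/(2n\lambda_j)$. Otherwise $q\le n^2$, and we take $s=1$ and use $g(1)\ge1/2$. ∎

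Condition (a) holds if $A$ has an orthonormal eigenbasis with entries bounded in modulus by $\sqrt{m/n}$. Both conditions hold with $m=1$ for circulant matrices.

Suppose that (a) holds with bounded $m$ and that $\lambda_j\gtrsim j^2\lambda_1$ for all $j$. Then $\chi\lesssim1/\lambda$, however large $\tau\le n$ may be. In contrast, if (b) holds with bounded $m$ and a constant fraction of the eigenvalues are comparable to $\lambda$, then $\chi\asymp\tau^2/\lambda$. The next two examples exhibit these two behaviors.

### 5.2 Square random designs

Let $U\in\mathbb R^{n\times n}$ have independent $\mathcal N(\mu,1)$ entries, with $\mu$ fixed. Let $A$ be $U^\top U$ rescaled to unit diagonal.

**Theorem 5.2.** *With probability tending to one over the matrix and the order, the following hold, with constants depending only on $\mu$.*

*(a) If $\mu\ne0$, then $\tau\ge n/C$ and*

$$
\frac1{4\lambda}\le T_0\le\frac{C\log^{10}n}{\lambda}.
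$$

*(b) If $\mu=0$, then $1-\rho(G_0)=(2+o(1))\lambda$.*

*Proof.* See Appendix B. ∎

In case (a), the bound (1.2) is of order $n^2/\lambda$, and gradient descent needs order $n/\lambda$ steps. The cyclic method is in fact within a polylogarithmic factor of the randomized method, and faster than gradient descent by a factor $\Omega(n/\log^{10}n)$.

**Remark 5.3.** Part (a) is not visible in the contraction of a single sweep. By (2.3),

$$
\frac1{1-\|G_0\|^2}=\|A^{-1/2}M_0\|^2\ge\frac{\|Sq\|^2}{\lambda},
$$

where $q$ is a real unit bottom eigenvector of $A$. Computing the variance of $(Sq)_i$ conditionally on $u_i$ gives

$$
\mathbb E\|Sq\|^2\ge\frac16\sum_jq_j^2\sum_{i\ne j}A_{ij}^2 .
$$

For $\mu\ne0$, the off-diagonal entries of $A$ tend uniformly in probability to $\mu^2/(1+\mu^2)$. Averaged over the order, the best one-sweep bound is therefore $\Omega(n/\lambda)$, which is no better than the bound for gradient descent.

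### 5.3 Kernel ridge regression

Let $K$ be a positive semidefinite kernel matrix with unit diagonal, and let $0<\varepsilon\le1$. Dual coordinate ascent for kernel ridge regression is (2.1) with $s=0$ and $A=(K+\varepsilon I)/(1+\varepsilon)$. The *effective dimension* is $\operatorname{tr}\big(K(K+\varepsilon I)^{-1}\big)$.

**Theorem 5.4.** *Suppose that all entries of $K$ are at least $k_0>0$ and that the effective dimension is at most $n/4$. Then*

$$
\frac{k_0^2n^2}{64\lambda}\le\Phi(0)\le\chi\le\frac{n^2}{\lambda}.
$$

*Moreover, $T_0\ge k_0^2n^2/(C\lambda)$ for all but a fraction $C\log(2n)/(k_0n)$ of the orders.*

*Proof.* Let $h_i=[K(K+\varepsilon I)^{-1}]_{ii}\in[0,1]$. Since $\lambda\ge\varepsilon/(1+\varepsilon)$,

$$
[V_0]_{ii}=\frac{(1+\varepsilon)(1-h_i)}{\varepsilon}\ge\frac{1-h_i}\lambda .
$$

The set $J=\{i:h_i\le1/2\}$ has at least $n/2$ elements. The principal submatrix $A_{JJ}$ has entries at least $k_0/2$, so $\|A_{JJ}\|\ge k_0n/4$. Hence

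$$
\lambda\,\nu(0)\ge\tfrac12\|A_{JJ}\|\ge k_0n/8 .
$$

The claims now follow from Lemma 2.1(c) and Theorem 4.3(c). ∎

The example of Sun and Ye is the case in which all entries of $K$ equal one. Theorem 5.4 shows that its $n^2$ slowdown extends to every data set that satisfies the two hypotheses. This is consistent with experiments in which dual coordinate methods run markedly slower with a fixed order than with continued randomization [8, 18].

## 6 Conclusion

We introduced a measure $\chi$ that determines, for every positive definite quadratic and up to a factor $O(\log^3n)$, the complexity of once-shuffled coordinate descent at the slowest point of the ridge path. It accounts for both sides of the discrepancy described by Sun and Ye. The cyclic method is slow when a large top eigenvalue is combined with many crowded small eigenvalues, as in their example and in kernel ridge regression. It keeps pace with the randomized method on square Gaussian designs, and it is asymptotically at least twice as fast when $\lambda\chi$ is sufficiently small.

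Some questions remain. If $\chi$ is much larger than both $\Phi(0)$ and $1/\lambda$, our bounds do not determine $T_0$ itself. We also do not know the correct power of the logarithm in (1.4), or a matching lower bound for random orders as $\omega\to2$.

## Appendix A. Proofs in Section 4

We use two matrix concentration inequalities.

> **(F2)** [22, Theorem 1.5]. Let $B_j$ be fixed $n_1\times n_2$ matrices, and let $\epsilon_j$ be independent uniform signs. If $\sigma^2\ge\max\{\|\sum B_jB_j^*\|,\|\sum B_j^*B_j\|\}$, then $\mathbb P(\|\sum\epsilon_jB_j\|\ge x)\le(n_1+n_2)e^{-x^2/(2\sigma^2)}$.

> **(F3)** [21, Theorem 1.2]. Let $X_k$ be Hermitian $n\times n$ martingale differences with $\|X_k\|\le R$ and $\|\sum_k\mathbb E_{k-1}X_k^2\|\le\sigma^2$ almost surely. Then $\mathbb P(\|\sum X_k\|\ge x)\le2n\exp\big(-\frac{x^2/2}{\sigma^2+Rx/3}\big)$.

Since $s\le\tau$, Lemma 2.1(a) gives $\nu\ge1/2$. Define $B_j:=W^{1/2}e_je_j^\top A^{1/2}$. Because $A$ has unit diagonal,

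$$
\Big\|\sum_jB_jB_j^\top\Big\|=w,\qquad\Big\|\sum_jB_j^\top B_j\Big\|=\nu,\qquad\Big\|\sum_jB_j\Big\|=\|W^{1/2}A^{1/2}\|\le1. \tag{A.1}
$$

### A.1 Proof of Lemma 4.1(b)

We use the classical dyadic decomposition of triangular truncation, which also gives the logarithmic factor in (1.2) [16]. For a random order, the decomposition is a martingale.

Let $\epsilon_i^r\in\{\pm1\}$ encode the $r$th binary digit of $u_i$, with $+1$ for the digit one. These signs are independent and uniform. Set $E_r=\operatorname{diag}(\epsilon_1^r,\dots,\epsilon_n^r)$, and let $E_J=\prod_{r\in J}E_r$ for a finite set $J$. For $r\ge0$, define

$$
A^{(r)}:=2^{-r}\sum_{J\subseteq\{1,\dots,r\}}E_JAE_J. \tag{A.2}
$$

This matrix is positive semidefinite. Its $(i,j)$ entry is $A_{ij}$ if $u_i$ and $u_j$ share their first $r$ digits, and zero otherwise. Since $V$ commutes with every $E_J$,

$$
\|V^{1/2}A^{(r)}V^{1/2}\|\le\nu. \tag{A.3}
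$$

Put $\ell=\log(2n/\delta)$ and $h=\lceil\log_2(3n^2/\delta)\rceil\le C\ell$. With probability at least $1-\delta/3$, no two of the $u_i$ share their first $h$ digits. The sign of $u_i-u_j$ is decided at the first digit where they differ. On this event, (4.1) therefore becomes

$$
S=\frac14\sum_{r=1}^h\big(E_rA^{(r-1)}-A^{(r-1)}E_r\big). \tag{A.4}
$$

*Bounds on the coefficients.* For nonempty $J$, the diagonal of $E_J$ consists of independent uniform signs. Apply (F2) to the matrix $W^{1/2}E_JA^{1/2}$, with variance parameter $\nu+w$ from (A.1). Apply it also to each vector $W^{1/2}E_JAe_i$, whose variance parameter is at most

$$
\sum_jA_{ij}^2W_{jj}=[AVA]_{ii}\le\nu .
$$

Take a union bound over $i$ and the at most $6n^2/\delta$ sets $J\subseteq\{1,\dots,h\}$. With probability at least $1-\delta/3$,

$$
\|W^{1/2}E_JA^{1/2}\|^2\le C\ell(\nu+w),\qquad\|W^{1/2}E_JAe_i\|^2\le C\ell\nu
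$$

for all $i$ and $J$. The case $J=\emptyset$ is included, because then both left sides are at most $1\le2\nu$. Averaging as in (A.2), we obtain for all $r\le h$

$$
\|W^{1/2}A^{(r)}W^{1/2}\|\le C\ell(\nu+w),\qquad\max_i\|W^{1/2}A^{(r)}e_i\|^2\le C\ell\nu. \tag{A.5}
$$

Let $\mathcal E_r$ be the event that (A.5) holds at level $r$. It depends only on the first $r$ digits.

*The martingale.* Set $p_i=W^{1/2}e_i$ and $q_{r,i}=W^{1/2}A^{(r-1)}e_i$, and define

$$
X_{r,i}:=\frac{\mathrm i}4\,\epsilon_i^r\,\mathbf 1_{\mathcal E_{r-1}}\big(p_iq_{r,i}^\top-q_{r,i}p_i^\top\big).
$$

In the lexicographic order of $(r,i)$, these are Hermitian martingale differences. Since $\|p_i\|^2=V_{ii}\le\nu$, (A.5) gives $\|X_{r,i}\|\le C\nu\sqrt\ell$. Their squares are predictable and satisfy

$$
\sum_iX_{r,i}^2\preceq\frac{\mathbf 1_{\mathcal E_{r-1}}}8\Big(\sum_i\|q_{r,i}\|^2p_ip_i^\top+W^{1/2}A^{(r-1)}VA^{(r-1)}W^{1/2}\Big).
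$$

On $\mathcal E_{r-1}$, the first term in parentheses has norm at most $C\ell\nu w$. By (A.3) and (A.5), the second has norm at most

$$
\|W^{1/2}A^{(r-1)}W^{1/2}\|\,\|V^{1/2}A^{(r-1)}V^{1/2}\|\le C\ell\nu(\nu+w).
$$

Summing over $r\le h$, we may apply (F3) with $\sigma^2=C\ell^2\nu(\nu+w)$ and $R=C\nu\sqrt\ell$. With probability at least $1-\delta/3$,

$$
\Big\|\sum_{r,i}X_{r,i}\Big\|\le C\big(\sigma\sqrt\ell+R\ell\big)\le C\ell^{3/2}\sqrt{\nu(\nu+w)}.
$$

When (A.4) and all the events $\mathcal E_r$ hold, the sum equals $\mathrm iW^{1/2}SW^{1/2}$, whose norm is $\theta$. The three failure probabilities add up to at most $\delta$. ∎

### A.2 Proof of Lemma 4.1(c)

For a set $\mathcal I$ of indices, let $P_{\mathcal I}$ be the corresponding coordinate projection. Define

$$
\beta:=\max_{\mathcal I}\|W^{1/2}P_{\mathcal I}A^{1/2}\|^2,
$$

where the maximum runs over sets of indices that are consecutive in the order.

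Choose $v$ with $\|v\|_{A_s}=1$ and $|v^*Sv|=\theta$. Then $\|v\|^2\le w$. Replace $u_p$ by an independent copy, and denote the resulting quantities by $S^{(p)}$ and $\theta^{(p)}$. The index $p$ moves past a consecutive set $\mathcal I$ of other indices, so

$$
S-S^{(p)}=\pm\big(e_pe_p^\top AP_{\mathcal I}-P_{\mathcal I}Ae_pe_p^\top\big).
$$

Since $\|A^{1/2}e_p\|=1$,

$$
\theta-\theta^{(p)}\le|v^*(S-S^{(p)})v|\le2|v_p|\,\|A^{1/2}P_{\mathcal I}v\|\le2|v_p|\sqrt\beta .
$$

The Efron–Stein inequality [2, Theorem 3.1] now gives

$$
\operatorname{Var}\theta\le\sum_p\mathbb E\big(\theta-\theta^{(p)}\big)_+^2\le4w\,\mathbb E\beta .
$$

Every consecutive set is a difference of two sets of the form $\{j:u_j\le x\}$. By the last bound in (A.1),

$$
\sqrt\beta\le2+2\sup_{x\in[0,1]}\Big\|\sum_j\big(\mathbf 1_{\{u_j\le x\}}-x\big)B_j\Big\| .
$$

Introduce fresh independent signs $\epsilon_j$. We apply symmetrization, and then Lévy's maximal inequality conditionally on the $u_j$ [10, Lemma 6.3 and Proposition 2.3]:

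$$
\mathbb E\sup_x\Big\|\sum_j\big(\mathbf 1_{\{u_j\le x\}}-x\big)B_j\Big\|^2\le4\,\mathbb E\sup_x\Big\|\sum_{j:\,u_j\le x}\epsilon_jB_j\Big\|^2\le8\,\mathbb E\Big\|\sum_j\epsilon_jB_j\Big\|^2 .
$$

By (F2) and (A.1), the right side is at most $C\log(2n)(\nu+w)$. Since $\nu\ge1/2$, the same bound holds for $\mathbb E\beta$ with a larger constant. ∎

## Appendix B. Proof of Theorem 5.2

All estimates below hold with probability tending to one, and constants may depend on $\mu$. Let $B=U^\top U/n$, and let $D$ be its diagonal part, so that $A=D^{-1/2}BD^{-1/2}$. Gaussian concentration gives $\frac12I\preceq D\preceq CI$.

Multiply $U$ on the left by an orthogonal matrix that sends the all-ones vector to $\sqrt n\,e_1$. This gives

$$
B=B_0+\frac1nzz^\top,\qquad B_0=\frac1nY^\top Y,
$$

where $Y$ is an $(n-1)\times n$ standard Gaussian matrix and $z$ has independent $\mathcal N(\mu\sqrt n,1)$ entries. If $\mu\ne0$, then $\tau\ge\|z\|^2/(Cn)\ge n/C$. If $\mu=0$, then $\|U\|\le3\sqrt n$ [3], and hence $\tau\le C$.

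*The smallest eigenvalue.* By interlacing, $\lambda_{\min}(B)\le\lambda_{\min}(YY^\top)/n$. The eigenvalues of $YY^\top$ have joint density proportional to $\prod_ie^{-x_i/2}\prod_{i<j}|x_i-x_j|$ on the positive orthant [13, Chapter 3]. Translating all variables gives

$$
\mathbb P\big(\lambda_{\min}(YY^\top)>x\big)=e^{-(n-1)x/2}.
$$

Consequently,

$$
\lambda\le Cn^{-2}\log n. \tag{B.1}
$$

*The diagonal of the resolvent.* For $4\le j<n$, let $B^{[j]}$ be the leading principal submatrix of $B_0$ of size $n-j$. Interlacing gives, for all $s>0$,

$$
\operatorname{tr}(B_0+sI)^{-1}\le j/s+\operatorname{tr}(B^{[j]})^{-1}.
$$

The formula for the mean of an inverse Wishart matrix [13, Chapter 3] gives

$$
\mathbb E\operatorname{tr}(B^{[j]})^{-1}=\frac{n(n-j)}{j-2}\le\frac{2n^2}j .
$$

By Markov's inequality and a union bound, $\operatorname{tr}(B^{[j]})^{-1}\le n^2\log^2n/j$ for all powers of two $j\in[4,n)$. Choosing $j\asymp1+n\sqrt s$, we obtain

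$$
\frac1n\operatorname{tr}(B_0+sI)^{-1}\le C\log^2n\,\Big(\frac1{\sqrt s}+\frac1{ns}\Big),\qquad0<s\le1 .
$$

The eigenvector matrix of $B_0$ can be taken Haar distributed, so all of its squared entries are at most $C\log n/n$. In addition,

$$
A_s^{-1}=D^{1/2}(B+sD)^{-1}D^{1/2}\preceq D^{1/2}\big(B_0+\tfrac s2I\big)^{-1}D^{1/2}.
$$

It follows that

$$
\|V_s\|\le C\log^3n\,\Big(\frac1{\sqrt s}+\frac1{ns}\Big),\qquad0<s\le1. \tag{B.2}
$$

*The bound on $\chi$.* For $s\in[\lambda,1]$, we have $\Phi(s)\le2s\,\tau^2\|V_s\|^2$. Using (B.2), Lemma 2.1(d), and then (B.1),

$$
\chi\le C\tau^2\log^6n\,\Big(1+\frac1{n^2\lambda}\Big)\le\frac{C\log^7n}{\lambda}\cdot\frac{\tau^2}{n^2}.
$$

Since $\tau\le n$, Theorem 4.3(a) with $\delta=1/n$ gives the upper bound in (a). The lower bound is Theorem 3.2.

If $\mu=0$, then $\lambda\chi\le Cn^{-2}\log^7n$. Applying Theorem 4.6 conditionally on $U$ gives (b). ∎

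## References

[1] A. Beck and L. Tetruashvili. On the convergence of block coordinate descent type methods. *SIAM J. Optim.* 23 (2013).

[2] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[4] C. De Sa, T. D. Ahle, Y. Bulatov and C. Ré. Stochastic optimization under power-law spectra: tight bounds and shuffling analysis. arXiv:2609.36271, 2026.

[5] J. Friedman, T. Hastie and R. Tibshirani. Regularization paths for generalized linear models via coordinate descent. *J. Stat. Softw.* 33 (2010).

[6] M. Gürbüzbalaban, A. Ozdaglar, P. A. Parrilo and N. D. Vanli. When cyclic coordinate descent outperforms randomized coordinate descent. *NeurIPS*, 2017.

[7] R. Han, D. Lu and Y. Xu. Convergence analysis of a family of Zermelo-type iterations for the Bradley–Terry model. arXiv:2607.22221, 2026.

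[8] C.-J. Hsieh, K.-W. Chang, C.-J. Lin, S. S. Keerthi and S. Sundararajan. A dual coordinate descent method for large-scale linear SVM. *ICML*, 2008.

[9] W. Kahan. Spectra of nearly Hermitian matrices. *Proc. Amer. Math. Soc.* 48 (1975).

[10] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[11] C.-P. Lee and S. J. Wright. Random permutations fix a worst case for cyclic coordinate descent. *IMA J. Numer. Anal.* 39 (2019).

[12] D. Leventhal and A. S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. *Math. Oper. Res.* 35 (2010).

[13] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[14] K. Okubo and T. Ando. Constants related to operators of class $C_\rho$. *Manuscripta Math.* 16 (1975).

[15] A. M. Ostrowski. On the linear iteration procedures for symmetric matrices. *Rend. Mat. Appl.* 14 (1954).

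[16] P. Oswald. On the convergence rate of SOR: a worst case estimate. *Computing* 52 (1994).

[17] P. Oswald and W. Zhou. Random reordering in SOR-type methods. *Numer. Math.* 135 (2017).

[18] S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *J. Mach. Learn. Res.* 14 (2013).

[19] C. Song and J. Diakonikolas. Cyclic coordinate dual averaging with extrapolation. *SIAM J. Optim.* 33 (2023).

[20] R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.* 185 (2021). arXiv:1604.07130.

[21] J. A. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16 (2011).

[22] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12 (2012).

[23] D. Young. Iterative methods for solving partial difference equations of elliptic type. *Trans. Amer. Math. Soc.* 76 (1954).

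[24] C. Yun, S. Sra and A. Jadbabaie. Can single-shuffle SGD be better than reshuffling SGD and GD? arXiv:2103.07079, 2021.

[25] Tight complexity of randomly permuted coordinate descent. arXiv:2612.09654, 2026.
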